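# CONDENSATION AT THE EDGE OF STABILITY AND AN EXACT SCALING RULE BETWEEN BATCH SIZE AND LEARNING RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee & Jang (2023) described the edge of stability of stochastic gradient descent (SGD) by an interaction-aware sharpness. They argued that the learning rate should grow linearly with the batch size and then saturate. Their argument rests on a quadratic model, which diverges beyond the edge. We determine the long-run behavior of SGD on a family of non-quadratic problems: regression with sub-quadratic losses and Gaussian features of large effective rank. The result holds for every initialization and batch size, and for learning rates at any fixed multiple of the classical stability limit. The test risk concentrates at the root of one explicit equation. Above a critical batch size, a positive fraction of the gradient's second moment condenses at curvature 2/(learning rate), and the limiting risk no longer depends on the batch size. This gives the exact risk-preserving scaling rule. The curve of Lee & Jang is its lower envelope, exact for isotropic features and otherwise too small by at most a factor of two.

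## 1 INTRODUCTION

Full-batch gradient descent (GD) often trains with the top Hessian eigenvalue near $2/\eta$, where $\eta$ is the learning rate. This regime is called the edge of stability (EoS) (Cohen et al., 2021). For SGD with batch size $b$, Lee & Jang (2023) replaced the top eigenvalue by the interaction-aware sharpness (IAS). They observed that it stays near $2\rho_b/\eta$, where $\rho_b$ measures the concentration of the batch gradients, and called this implicit interaction regularization (IIR). Holding $\rho_b/\eta$ fixed gave their Linear and Saturation Scaling Rule (LSSR).

Three questions remain. What state does SGD reach when non-quadraticity is all that prevents divergence? For which batch sizes is that state at the edge? Which pairs $(b,\eta)$ give the same test performance?

We answer these questions for linear predictors with Gaussian features and convex sub-quadratic losses (Section 2). On such losses the curvature rises as the risk falls, so training itself can drive SGD to the edge. We compute the stationary risk (Section 4.1), locate a phase transition in the batch size (Section 4.2), and prove IIR with its non-quadratic correction (Section 4.3). The scaling rule follows (Section 5).

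The limiting equation is easy to guess by balancing variances. The difficulty is to show that SGD reaches this balance, since large steps could also produce cycles, bursts or chaos in the risk. We let time tend to infinity first, and we assume no eigengap, no bound on the condition number and no smallness of the oscillation.

## 2 BATCH GRADIENTS AND SUB-QUADRATIC LANDSCAPES

Appendix A lists the notation. Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ with $\Sigma\succ0$. The label $y$ is $\theta_*^\top x$ plus independent $\mathcal N(0,\tau^2)$ noise, with $\tau>0$. The population loss is $L(\theta)=\mathbb E\,\ell(\theta^\top x-y)$, with Hessian $H$. SGD is $\theta_{t+1}=\theta_t-\eta g_t$, where $g_t$ averages the gradients of $b\ge1$ fresh examples. Following Lee & Jang (2023), put

$$S_b=\mathbb E[g_tg_t^\top\mid\theta_t],\qquad \|H\|_{S_b}=\frac{\operatorname{tr}(HS_b)}{\operatorname{tr}S_b},\qquad \rho_b=\frac{\|\nabla L\|^2}{\operatorname{tr}S_b}.$$

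**Definition 1** (Sub-quadratic loss). An even, convex, nonconstant loss $\ell$ with derivative $\psi$ is *sub-quadratic* if $\psi(r)/r$ is nonincreasing on $(0,\infty)$ and tends to $0$. It is *mild* if, in addition, $\psi(r)/r^{2/3}$ is nondecreasing.

The Huber and log-cosh losses are sub-quadratic, as is $|r|^p$ for $1\le p<2$. The last is mild for $p\ge5/3$.

Define the *risk* $q=(\theta-\theta_*)^\top\Sigma(\theta-\theta_*)$. The residual is $R\sim\mathcal N(0,V)$ with $V=q+\tau^2$, and $L$ is a strictly increasing function of $q$. Put

$$a(q)=\mathbb E[R\psi(R)]/V,\qquad s(q)=\mathbb E[\psi(R)^2].$$

Then $\nabla L=\bar H(\theta-\theta_*)$, where $\bar H=a(q)\Sigma$ is the *secant curvature*. Differentiating gives

$$H=\bar H+2a'(q)\,\Sigma(\theta-\theta_*)(\theta-\theta_*)^\top\Sigma.\tag{1}$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Lambda=\eta\Sigma$. The effective rank is $d_{\rm eff}=\operatorname{tr}\Sigma/\|\Sigma\|$.

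**Definition 2** (Balanced risk). The *balanced risk* $q_*$ is the solution of

$$q=\frac{s(q)}{b\,a(q)}\sum_{j}\frac{\lambda_j}{2-a(q)\lambda_j},\qquad q>0,\quad a(q)\lambda_1<2.\tag{2}$$

With $a_*=a(q_*)$ and $s_*=s(q_*)$, the *balanced spectrum* is the probability measure

$$\pi_*=\frac{s_*}{b\,a_*q_*}\sum_j\frac{\lambda_j}{2-a_*\lambda_j}\,\delta_{a_*\lambda_j}.$$

The solution exists and is unique for all $(\Sigma,\eta,b)$. Indeed, by Lemma 5, the right side of (2) divided by $q$ decreases strictly from $\infty$ to $0$ on the allowed half-line.

## 3 RELATED WORK

Saturation in the batch size is well understood for least squares. Ma et al. (2018) proved a linear and a saturation regime. K. Lee et al. (2022) found a sharp saturation point in high dimension. Wang et al. (2026) and Valeyre (2026) give exact mean-square thresholds. McCandlish et al. (2018) derived a curve of the LSSR form from one step on a quadratic. A quadratic model cannot describe the state beyond its own stability threshold.

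The nonlinear mechanism at the EoS has mostly been studied by local expansion or by separating time scales (Damian et al., 2023; Berthier, 2026; Triggiano, 2026). Liao et al. (2026) obtain a sharpness gap for SGD with one sharp direction, under stationarity and decorrelation assumptions. Litman (2026) proves a global identity for a weighted time average of the curvature. Andreyev & Beneventano (2024) point out that the IAS relation can hold without instability, and Theorem 3 confirms this in our setting.

The closest work is Lavie et al. (2026), on *normalized* SGD in a solvable model. From stationary solutions of the limiting equations, they find a phase transition between a stochastic and a deterministic edge. The idea of such a transition is therefore not new here. We prove one for plain SGD on non-quadratic losses, including global attraction and the passage from the finite-dimensional stationary law to the limit.

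Variance balances like (2) appear in adaptive filtering under Gaussian approximations (Mathews & Cho, 1987; Al-Naffouri & Sayed, 2003). Collins-Woodfin et al. (2024) prove high-dimensional limits for single-example SGD. Zhang et al. (2025) study sub-quadratic SGD with small steps. Ma et al. (2022) linked sub-quadratic growth to the EoS.

Our proof borrows three ideas. The limiting recursion resembles the selection–mutation model of Kingman (1978), which also condenses. We control its feedback by a storage function (Willems, 1972) with a monotone multiplier (Zames & Falb, 1968). In one case we pair each overshoot with the preceding undershoot, as Arora et al. (2022) do for normalized GD.

## 4 THE EDGE OF STABILITY AS A CONDENSATION TRANSITION

### 4.1 THE STATIONARY RISK

**Theorem 1.** *Fix a sub-quadratic loss and $\tau>0$. For every $(\Sigma,\eta,b)$, SGD has a unique stationary law and converges to it in total variation from every initial point.*

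*Fix $K>1$. Consider any sequence of triples $(\Sigma,\eta,b)$ with $d_{\rm eff}\to\infty$ and $q_*\in[1/K,K]$. Assume one of the following:*

- *(A) the loss is mild;*
- *(B) $\operatorname{tr}(\Sigma^2)/\|\Sigma\|^2\le d_{\rm eff}/(\log d_{\rm eff})^3$.*

*Then $q-q_*\to0$ in probability under the stationary laws.*

The proof is in Appendix B.6. Case (A) allows every spectrum. Case (B) allows every sub-quadratic loss. It covers a few outliers above a sufficiently low bulk, as well as power laws $j^{-\alpha}$ with $0<\alpha\le1$.

Since the sequence is arbitrary, the convergence is uniform over all $b\ge1$. Since $K$ is arbitrary, $\eta$ may be any fixed multiple of the classical limit $2/\|H(\theta_*)\|$.

### 4.2 THE CRITICAL BATCH SIZE

Let $\chi_\Sigma=\sum_j(\lambda_j/\operatorname{tr}\Lambda)\,\delta_{\lambda_j/\lambda_1}$. This probability measure on $[0,1]$ does not depend on $\eta$.

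**Theorem 2.** *In the setting of Theorem 1, for every continuous $f$,*

$$\frac{\operatorname{tr}(f(\eta\bar H)S_b)}{\operatorname{tr}S_b}-\int f\,d\pi_*\to0\quad\text{in probability}.\tag{3}$$

*Suppose also that $\chi_\Sigma\to\chi$ weakly, $\lambda_1\to\bar\lambda>2/a(0)$ and $b/d_{\rm eff}\to\beta\in(0,\infty)$. Define $q_e$ and $\beta_c\in(0,\infty]$ by*

$$a(q_e)\bar\lambda=2,\qquad \beta_c=\frac{s(q_e)}{a(q_e)^2q_e}\int\frac{\chi(dy)}{1-y}.$$

*Then $\pi_*$ has a weak limit $\pi$, and the following hold.*

1. *If $\beta<\beta_c$, the limiting risk exceeds $q_e$ and decreases strictly in $\beta$. The limit of $\eta\|\bar H\|$ is less than $2$, and $\pi(\{2\})=0$.*
2. *If $\beta\ge\beta_c$, then $q\to q_e$, $\eta\|\bar H\|\to2$ and $\pi(\{2\})=1-\beta_c/\beta$.*

The proof is in Appendix B.7. The value $q_e$ is the risk of the period-two orbit of GD along the top eigenvector. Above $\beta_c$, SGD thus has the same limiting risk as that orbit, although sampling noise still accounts for a fraction $\beta_c/\beta$ of it. A larger batch removes noise, and the oscillation at the edge grows by exactly the same amount.

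By (1) and interlacing, $a\lambda_2\le\eta\|H\|\le a\lambda_1$. The statements about $\|\bar H\|$ therefore also hold for the sharpness $\|H\|$ whenever $\lambda_2/\lambda_1\to1$.

### 4.3 IMPLICIT INTERACTION REGULARIZATION

**Theorem 3.** *In the setting of Theorem 1, up to terms tending to zero in probability,*

$$\rho_b=\frac12\int u\,d\pi_*=1-\frac{\eta s_*\operatorname{tr}\Sigma}{2b\,a_*q_*},\tag{4}$$

$$\eta\|\bar H\|_{S_b}=2\rho_b,\qquad \eta\|H\|_{S_b}=2\rho_b-\frac{4q_*|a'(q_*)|}{a_*}\rho_b^2,\tag{5}$$

$$\frac{g_{t+j}^\top g_t}{\operatorname{tr}S_b}=-\frac12\int u(1-u)^{j-1}d\pi_*\qquad\text{for each fixed }j\ge1.\tag{6}$$

The proof is in Appendix B.7. Equation (5) establishes the IIR bound at a typical iterate, with no time averaging. It holds in both phases, so it does not locate the edge.

Equation (6) does separate the phases. At $j=1$ it equals $-\rho_b$, in agreement with the negative correlation of consecutive gradients that Lee & Jang report. For the limit $\pi$, its product with $(-1)^j$ tends to $\pi(\{2\})$ as $j\to\infty$. The gradients keep a long-range period-two correlation exactly when $\beta>\beta_c$.

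## 5 THE EXACT SCALING RULE

Fix a target risk $q>0$ and put

$$\eta_\infty=\frac{2}{a(q)\|\Sigma\|},\qquad b_0=\frac{s(q)}{a(q)^2q}\,d_{\rm eff}.$$

**Corollary 4.** *For each $b$, exactly one learning rate $\eta(b)$ gives $q_*=q$. It is the solution in $(0,\eta_\infty)$ of*

$$\frac b{b_0}=\int\frac{\eta}{\eta_\infty-\eta y}\,\chi_\Sigma(dy).\tag{7}$$

*It satisfies*

$$\frac{b}{b+b_0}\le\frac{\eta(b)}{\eta_\infty}\le\min\Big\{\frac b{b_0},1\Big\}.\tag{8}$$

*Under (A) or (B), the stationary risk at $(b,\eta(b))$ tends to $q$ in probability as $d_{\rm eff}\to\infty$, uniformly in $b$.*

*Proof.* Equation (7) rearranges (2). Its right side increases from $0$ to $\infty$ on $(0,\eta_\infty)$, because $\chi_\Sigma$ has an atom at $1$. Bounding $y$ by $0$ and $1$ gives (8). The last claim is Theorem 1. ∎

The lower bound in (8) is the LSSR curve for sampling with replacement, with $1/\rho_1-1=b_0$. It is attained for isotropic features.

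Under (B) we have $\chi_\Sigma\to\delta_0$, and the upper bound is attained in the limit. The rule is then exactly linear up to $b_0$ and exactly constant afterwards. At $b=b_0$ the two bounds differ by a factor of two, which is the largest possible gap.

By (4), $1-\rho_b=(b_0/b)(\eta/\eta_\infty)$ along the curve. The quantity that equal risk preserves is therefore $b(1-\rho_b)/\eta$. It is proportional to $\rho_b/\eta$ when $\rho_1$ is constant along the curve, as LSSR supposes. This can fail: under (B), $\rho_b$ tends to $(1-b_0/b)_+$.

**Remark** (Scope). The theorems concern linear predictors, Gaussian features and fresh batches, and they give no rate of convergence. We have not proved them when (A) and (B) both fail.

## 6 CONCLUSION

In these models, one equation determines the stationary risk of SGD on both sides of the classical stability limit. The edge of stability is the phase in which part of the gradient's second moment condenses at curvature $2/\eta$. The same condensation makes the scaling rule saturate. Whether this picture extends to networks that learn their features remains open.

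# A NOTATIONS

| Symbol | Meaning |
|---|---|
| $w=\Sigma^{1/2}(\theta-\theta_*)$ | error in the eigenbasis of $\Sigma$, with $q=w^\top w$ |
| $a_t,\ s_t$ | $a(q_t),\ s(q_t)$ |
| $\mu_t=\sum_jw_{t,j}^2\delta_{\lambda_j}$ | spectral distribution of the risk |
| $\nu_\Lambda=b^{-1}\sum_j\lambda_j\delta_{\lambda_j}$ | spectral distribution of the noise |
| $A_t=(1-a_t\lambda)^2$ | one-step multiplier |
| $Z$ | a standard Gaussian variable or vector |

Constants $C$ depend only on $\ell,\tau,K$, and on $f$ or $Q$ where these appear. By (2), $q_*\le K$ implies $\lambda_1\le C$ and $\operatorname{tr}\Lambda/b\le C$. Hence $\lambda_1/b\le C/d_{\rm eff}\to0$.

# B PROOFS AND REMARKS

## B.1 TWO ELEMENTARY LEMMAS

**Lemma 5.** *As functions of $V>0$, $a$ and $s$ are smooth and positive, and $a$ decreases strictly to $0$. The functions $a\sqrt V$ and $s$ are nondecreasing, and $s/(aV)$ is nonincreasing with limit $0$. Moreover,*

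$$a^2V\le s\le Ca^2V,\qquad |\psi(\sqrt Vz)|\le C\sqrt s\,(1+|z|).$$

*For a mild loss, $aV^{1/6}$ and $sV^{-2/3}$ are nondecreasing, and $s\le1.05\,a^2V$.*

*Proof.* Smoothness comes from the Gaussian density. We have $a\sqrt V=\mathbb E[Z\psi(\sqrt VZ)]$ and $s=\mathbb E\psi(\sqrt VZ)^2$. Definition 1 then gives every monotonicity claim except the one for $s/(aV)$. The decrease of $a$ is strict because $\psi(r)/r$ is nonconstant, and $a\to0$ by dominated convergence.

The ratio $s/(aV)$ is the mean of $\psi(r)/r$ under the density proportional to $r\psi(r)e^{-r^2/2V}$ on $r>0$. This family increases with $V$ in likelihood-ratio order, so the mean is nonincreasing.

For $z>0$, the ratio $\psi(\sqrt Vz)/\psi(\sqrt V)$ lies between $z$ and $1$. Thus $s$ and $a^2V$ are both comparable to $\psi(\sqrt V)^2$. With Cauchy–Schwarz, this gives the displayed bounds and $s/(aV)\le Ca\to0$.

For a mild loss the ratio lies between $z$ and $z^{2/3}$. The squared $L^2$ distance from $Z$ to the span of $\psi(\sqrt VZ)$ therefore satisfies

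$$1-\frac{a^2V}s\le\mathbb E(|Z|-|Z|^{2/3})^2=1-\frac{2^{11/6}\Gamma(4/3)-2^{2/3}\Gamma(7/6)}{\sqrt\pi}<0.04.\qquad∎$$

**Lemma 6.** *Let $(Y_t)$ be a real stationary sequence with $Y_1-Y_0\le W$ and $\mathbb EW_+<\infty$. Then $\mathbb EW\ge0$. In particular, a monotone stationary sequence is almost surely constant in time.*

*Proof.* Truncate $Y_t$ to $[-M,M]$. The truncated increment has mean zero and is at most $W_+$. Let $M\to\infty$ and apply the reverse Fatou lemma. ∎

## B.2 THE LIMITING RECURSION

Write $g_t=\Sigma^{1/2}(a_tw_t+\Xi_t)$, so that

$$w_{t+1}=(I-a_t\Lambda)w_t-\Lambda\Xi_t.\tag{9}$$

Conditioning on the residuals $R_i$ of the batch gives

$$\Xi=(\hat a-a)w+\sqrt{\hat s/b}\,(I-ww^\top/V)^{1/2}Z.\tag{10}$$

Here $\hat a$ and $\hat s$ are the batch means of $R_i\psi(R_i)/V$ and $\psi(R_i)^2$, and $Z$ is independent of them. Given $w$, the vector $\Xi$ is also an average of $b$ independent centered vectors. Lemma 5 gives

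$$\operatorname{Cov}\Xi=\frac sb\Big(I+c(q)\frac{ww^\top}V\Big),\quad -1\le c(q)\le C,\qquad \mathbb E\,\Xi_j^4\le\frac{Cs^2}{b^2},\tag{11}$$

with $c$ continuous.

**Lemma 7.** *SGD converges in total variation to a unique stationary law, and $\mathbb E[aq]\le C$ under this law. Define*

$$\varepsilon_t=\mu_{t+1}-A_t\mu_t-s_t\lambda\nu_\Lambda,$$

*and let $\|\varepsilon_t\|$ be the supremum of $\int f\,d\varepsilon_t$ over 1-Lipschitz $f$ with $|f|\le1$. On $\{q_t\le Q\}$,*

$$\mathbb E[\,\|\varepsilon_t\|\mid w_t]\le C\lambda_1b^{-1/2}.\tag{12}$$

*Proof.* The conditional mean increment of $w^\top\Lambda^{-1}w$ is

$$-2aq+a^2w^\top\Lambda w+\operatorname{tr}(\Lambda\operatorname{Cov}\Xi)\le-2aq+Cs\le-aq+C.$$

The chain is Feller, and $aq\to\infty$ as $q\to\infty$. Averaging its laws over time therefore produces a stationary law with $\mathbb E[aq]\le C$.

By (10), every transition law has a positive density. Doob's theorem states that a chain with mutually equivalent transition laws and an invariant probability converges to it in total variation from every point (Kulik & Scheutzow, 2015). This proves the first claim.

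By integration by parts, it suffices to prove (12) for $|\varepsilon_t([0,y])|$, uniformly in $y$. The term linear in $\Xi$ has variance at most $C\lambda_1^2/b$. For the quadratic term, write $\Xi=\sqrt{\hat s/b}\,Z+\Xi'$. The required bound follows from Cauchy–Schwarz and

$$\mathbb E\|\Xi'\|^2\le\frac Cb,\qquad \mathbb E(\hat s-s)^2\le\frac Cb,\qquad \frac{\operatorname{tr}\Lambda^2}b\le C\lambda_1,\qquad \operatorname{Var}\Big(\frac1b\sum_{\lambda_j\le y}\lambda_j^2Z_j^2\Big)\le\frac{C\lambda_1^3}b.\qquad∎$$

Along our sequence, $q$ is tight. Also $s$ is uniformly integrable, because $s=o(aq)$ as $q\to\infty$.

It suffices to prove the theorems along subsequences. We may therefore assume that $q_*$ converges, $\lambda_1\to\bar\lambda$, $\nu_\Lambda\to\nu$ and $\pi_*\to\pi$, and that the stationary processes $(\mu_t)_{t\in\mathbb Z}$ converge in law. From now on $q_*,a_*,s_*$ denote the limits.

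By (12), the limit process is stationary, lives on $[0,\bar\lambda]$, and satisfies

$$\mu_{t+1}=A_t\mu_t+s_t\lambda\nu,\qquad q_t=\mu_t([0,\bar\lambda]).\tag{13}$$

In the variable $u=a_*\lambda\in[0,2]$, Definition 2 gives

$$(2-u)\pi=\frac{s_*}{a_*q_*}\nu,\qquad \pi(\{2\})>0\ \Longrightarrow\ a_*\bar\lambda=2.\tag{14}$$

We must show that $q_t=q_*$ almost surely in the limit process.

## B.3 THE FLAT DIRECTIONS

Equation (13) leaves the mass at $\lambda=0$ undetermined. The next lemma recovers the missing information from the finite chains.

**Lemma 8.** *Let $f\ge0$ be convex and Lipschitz on $[0,\infty)$, and affine outside a bounded set. In the limit process,*

$$\mathbb E\big[a_tf(\mu_t(\{0\}))\big]\le\mathbb E\Big[a_tf\Big(\frac{\nu(\{0\})s_t}{2a_t}\Big)\Big].$$

*Proof.* By mollification, assume that $f''$ is bounded with bounded support. Then

$$f(P+\Delta)-f(P)-f'(P)\Delta\le C\min\{|\Delta|,\Delta^2/(1+P)\}.\tag{15}$$

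The right side is subadditive in $\Delta$ up to a constant factor.

Work with a finite stationary chain and a small $\zeta>0$. Put $\nu_\zeta=\nu_\Lambda([0,\zeta])$. Split $(0,\zeta]$ into geometric bins $I=((1-\zeta)\lambda_I,\lambda_I]$. For a bin with $n_I\ge1$ eigenvalues, put

$$P_I=\nu_\zeta\,\mu_t(I)/\nu_\Lambda(I).$$

Note that $\nu_\Lambda(I)=(1+O(\zeta))n_I\lambda_I/b$. By (9), the increment of $P_I$ is $\Delta_0+\Delta_1+\Delta_2$, where $\Delta_i$ has degree $i$ in $\Xi$. Given $w_t$, (11) yields

$$\Delta_0=-2a\lambda_IP_I(1+O(\zeta)),\qquad \mathbb E\Delta_1=0,\qquad \mathbb E\Delta_1^2\le C\lambda_IP_I\nu_\zeta s/n_I,$$

$$\mathbb E\Delta_2=\lambda_I\nu_\zeta s\,(1+O(\zeta+1/n_I)),\qquad \mathbb E\Delta_2^2\le C\lambda_I^2s^2.$$

The increment is integrable, since $\sqrt{qs}\le CaV$. Apply Lemma 6 to $f(P_I)$, use (15), and divide by $\lambda_I$. With $\Theta=\nu_\zeta s/(2a)$ and $f'(P)(\Theta-P)\le f(\Theta)-f(P)$, we obtain

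$$\mathbb E[af(P_I)]\le\mathbb E[af(\Theta)]+C\,\mathbb E\big[\zeta aP_I+\zeta s+\nu_\zeta s/n_I+s\min(1,\zeta s)\big].$$

Average over the nonempty bins with weights $\nu_\Lambda(I)/\nu_\zeta$. The average of $P_I$ is $\mu_t([0,\zeta])\le q$. A geometric sum gives $\sum_I\nu_\Lambda(I)/n_I\le C\lambda_1/(b\zeta)$. By Jensen's inequality,

$$\mathbb E[af(\mu_t([0,\zeta]))]\le\mathbb E[af(\Theta)]+C\Big(\zeta+\frac{\lambda_1}{b\zeta}+\mathbb E[s\min(1,\zeta s)]\Big).$$

This also holds if all bins are empty. Choose $\zeta$ that is not an atom of $\nu$ and almost surely not an atom of the limiting $\mu_t$. Pass to the limit process, then let $\zeta\to0$. Fatou's lemma applies on the left and uniform integrability on the right. ∎

## B.4 A DISSIPATION INEQUALITY

Introduce the normalized quantities

$$h=\frac q{q_*},\quad v=\frac{V}{q_*+\tau^2},\quad k=\frac a{a_*},\quad \sigma=\frac s{s_*},\quad \vartheta=\frac\sigma k,\quad \varphi=k(1-k),\quad \gamma=u(2-u).$$

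We regard $k,\sigma,\vartheta,\varphi$ as functions of $v>0$. Since $\tau>0$, $v$ lies strictly between $1$ and $h$ unless $h=1$. By Lemma 5:

- $\varphi$ has the sign of $v-1$;
- $\vartheta$ is increasing and lies between $1$ and $v$;
- $k\sqrt h$ is increasing.

For $\bar\mu_t=\mu_t/q_*$, equation (13) becomes

$$\bar\mu_{t+1}=(1-k_tu)^2\bar\mu_t+\sigma_t\gamma\,\pi.\tag{16}$$

For the rest of this subsection the loss is mild. Then $k^{-6}$ lies between $1$ and $v$, and $k^{-4}$ lies between $1$ and $\sigma$. Define $v_0$ by $k(v_0)=2/3$. Since $v_0\ge(3/2)^6$ and $\vartheta\le1.05\,kv$,

$$v-\vartheta(v)>3\qquad\text{for }v\ge v_0.\tag{17}$$

The identity $2k-1-k^3=(1-k)(k^2+k-1)$ shows that

$$(2k-1)^2k^{-6}-1\ \text{ and }\ (2k-1)^2v-1\ \text{ have the sign of }v-1,\qquad\text{for }v\le v_0.\tag{18}$$

In particular,

$$h\le1.4\ \Longrightarrow\ \max_{u\in[0,2]}(1-ku)^2h\le1.4\ \text{ and }\ \sigma\le1.4.\tag{19}$$

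**Lemma 9.** *For each $u\in(0,2)$ there is a function $F$ on $(0,\infty)$ such that, for all $p>0$ and $0<v\le v_0$,*

$$F\big((1-ku)^2p+\gamma\sigma\big)-F(p)\le\varphi\,(v-p),$$

*where $k,\sigma,\varphi$ are evaluated at $v$.*

*Proof.* Let $F(1)=0$, and let $F'(p)$ have the sign of $p-1$ and modulus $\min\{N_1(p),N_2(p)\}$, where

$$N_1(p)=\frac{|\varphi(p)|}{\min\{1,\gamma k(p)\}}=|1-k(p)|\max\{k(p),1/\gamma\},\qquad N_2(p)=\frac{|1-1/p|}{u^2}.$$

Both grow as $p$ moves away from $1$ (recall that $\gamma\le1$). Hence $F$ is convex and nonnegative.

Put $m=u^2\varphi$ and

$$p'=T(p)=(1-ku)^2p+\gamma\sigma=(1-m)p+\gamma k(\vartheta-p).\tag{20}$$

If $v=1$, then $p'$ lies between $p$ and $1$, and the claim holds.

Otherwise let $\preceq$ be the usual order if $v>1$ and the reversed order if $v<1$. The map $T$ preserves this order, and $1-m$ lies between $1$ and $(2k-1)^2>0$. We have

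$$1\preceq\vartheta\preceq v,\qquad (1-m)p\preceq p,\qquad 1\preceq(1-m)v,\qquad 1\preceq T(v)\preceq v.$$

The third relation follows from (18), and $T(v)\preceq v$ follows from (20). For $1\preceq T(v)$, use (18) and

$$T(v)\succeq k^{-4}\big[(k^{-1}-u)^2+\gamma\big]=k^{-4}\big[k^{-2}-2u(k^{-1}-1)\big]\succeq k^{-6}(2k-1)^2.$$

Write $\bar\gamma=\min\{1,\gamma k\}$, so that $\bar\gamma N_1(v)=|\varphi|$.

*Case 1: $p\succ v$.* By (20), $1\preceq p'\preceq(1-m)p$ and $|p-p'|\ge\gamma k|p-v|$. Let $y$ be the larger of $p'$ and $v$ in the order $\preceq$. Then $|p-y|\ge\bar\gamma|p-v|$, so

$$N_1(y)\,|p-y|\ge|\varphi|\,|p-v|.$$

The function $z\mapsto(z-1)(p-z)-mz(p-v)$ is concave. Its values at $v$ and at $(1-m)p$ are

$$(p-v)\big((1-m)v-1\big)\ge0\qquad\text{and}\qquad mp\big((1-m)v-1\big)\ge0.$$

It is therefore nonnegative at $y$, which says that $N_2(y)|p-y|\ge|\varphi||p-v|$. Hence

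$$F(p)-F(p')\ge F(p)-F(y)\ge|F'(y)|\,|p-y|\ge\varphi\,(p-v).$$

*Case 2: $p\preceq v$ and $p'\succeq1$.* If $p'\preceq p$, then $F(p')\le F(p)$, which suffices. Otherwise $p\prec p'\preceq v$, and (20) gives $|p'-p|\le\bar\gamma|v-p|$. By convexity,

$$F(p')-F(p)\le N_1(v)\,\bar\gamma\,|v-p|=\varphi\,(v-p).$$

*Case 3: $p\preceq v$ and $p'\prec1$.* Let $F_-$ equal $F$ on $\{z\preceq1\}$ and $0$ elsewhere. It is convex, and $F(p')=F_-(p')$.

For any $p\preceq1$ we have $T(p)\succeq(1-m)p$. Using $|F'|\le N_2$ and $-\log(1-m)\le m/(1-m)$,

$$F_-(T(p))-F(p)\le\frac{-mp-\log(1-m)}{u^2}\le\varphi\Big(\frac1{1-m}-p\Big)\le\varphi\,(v-p).$$

For $p$ between $1$ and $v$, the function $F_-(T(p))-\varphi(v-p)$ is convex and nonpositive at both endpoints. It is thus nonpositive throughout, and $F(p)\ge0$ completes the proof. ∎

## B.5 THE SHARPEST DIRECTION

The top coordinate may carry no mass in the limit. We show that it still cannot have a positive growth rate.

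**Lemma 10.** *Assume (A) or (B), and $a_*\bar\lambda=2$. For some $c\in(0,1)$, the limit process satisfies $\mathbb E\log\max\{2k_t-1,c\}\le0$.*

*Proof.* Work with the finite stationary chains. Since $\bar\lambda>0$, we have $b\ge d_{\rm eff}/C\to\infty$. Put $n=\lceil\log^2b\rceil$. Call a time $t$ *low* if $h_t\le1.4$, and let $t_0\in[0,\infty]$ be the first nonnegative low time.

*Step 1.* We find $X\ge1.4$ with $a(Xq_*)\bar\lambda>1$ such that, with probability tending to one, $h_t\le X$ for all $t_0\le t\le n$.

By (12), with probability tending to one,

$$n\sum_{t<n}\|\varepsilon_t\|\mathbf 1\{h_t\le X\}=o(1).$$

On this event we use induction on $t>t_0$. Let $t_1$ be the last low time before $t$. For $t_1<j<t$, we have $a_j\lambda_1\le a(1.4q_*)\lambda_1<2$ far enough along the sequence. Products of these $A_j$ are bounded by $1$ and are $Cn$-Lipschitz on $[0,\lambda_1]$. Hence

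$$q_t\le q_{t_1}\max_{[0,\lambda_1]}A_{t_1}+\sum_{t_1\le i<t}s_i\int\lambda\prod_{i<j<t}A_j\,d\nu_\Lambda+o(1).\tag{21}$$

Under (A), let $X\ge v_0$ be the value of $h$ at $v=v_0$. By (19), the first term and the summand $i=t_1$ total at most $2.8q_*+o(1)$. For the other summands write

$$s_i\lambda=\frac{s_i}{a_i(2-a_i\lambda)}(1-A_i).$$

Telescoping and (14) bound their sum by $\vartheta(v_0)q_*+o(1)$. Now (17) gives $h_t<X$.

Under (B), the sum in (21) is at most $Cn\operatorname{tr}(\Lambda^2)/b\le C/\log d_{\rm eff}=o(1)$. For $h\le1$ we have $\sqrt h\le1/k$, so

$$(2k-1)^2h\le X_1:=(2-a_*/a(0))^2<4.$$

Any $X$ with $\max\{1.4,X_1\}<X<4$ closes the induction. At $h=X$ we have $k\ge X^{-1/2}>1/2$, as required.

*Step 2.* Choose $c\in(0,1)$ with $a(Xq_*)\bar\lambda>1+c$. Put

$$\alpha_t=\max\{a_t\lambda_1-1,c\},\qquad y_t=(-1)^t\sqrt b\,w_{t,1},\qquad \xi_t=(-1)^t\sqrt b\,\lambda_1\Xi_{t,1}.$$

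When $h_t\le X$, we have $y_{t+1}=\alpha_ty_t+\xi_t$ and $|y_t|\le C\sqrt b$.

Fix a block length $B$ and a number $M\ge2$. On a block $[t,t+B)$ throughout which $h\le X$,

$$y_{t+B}=\Pi\,(y_t+G),\qquad \Pi=\prod_i\alpha_i,\qquad G=\sum_i\frac{\xi_i}{\alpha_t\cdots\alpha_i}.$$

On such a block define

$$\Delta=\big[\log\Pi+\log(1+|y_t|)-\log(1+|y_{t+B}|)\big]_+,$$

and set $\Delta=0$ on other blocks. The inequality $c(1+|y_i|)\le(1+|y_{i+1}|)(1+|\xi_i|)$ gives $\mathbb E\Delta^2\le CB^2$. Also $\Delta\le M$ unless

$$|y_t+G|<e^{-M}(1+|y_t|).\tag{22}$$

To bound the probability of (22), take any sequence of starting points $w_t$ with $h_t\le X$. Pass to a subsequence on which $\mu_t$ and $w_{t,1}$ converge. By (9) and (12), each $q_i$ and $w_{i,1}$ in the block converges in probability to a constant. So do the $\alpha_i$ and the conditional variances of the $\xi_i$.

Lyapunov's central limit theorem, applied conditionally at each step, shows that the $\xi_i$ converge to independent centered Gaussians. Thus $G$ has a centered Gaussian limit. By (11), the first $\xi_i$ has variance at least $\lambda_1^2s\tau^2/V$, so the limiting variance of $G$ has a positive lower bound independent of $B$.

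The limiting density at $z$ is therefore at most $C/(1+|z|)$. Convergence to a continuous law is uniform over intervals. Hence (22) has probability at most $Ce^{-M}+o(1)$, uniformly in the starting point, and

$$\mathbb E\Delta\le M+CBe^{-M/2}+o(1).$$

Cut $[0,n)$ into blocks of length $B$. Before $t_0$ we have $\alpha_t\le1$. On the event of Step 1, telescoping gives

$$\sum_{t<n}\log\alpha_t\le C\log b+CB+\sum_{\rm blocks}\Delta.$$

Since $\log\alpha_t$ is bounded and stationary, dividing by $n$ yields $\limsup\mathbb E\log\alpha_0\le M/B+Ce^{-M/2}$. Let $B\to\infty$ and then $M\to\infty$. ∎

## B.6 PROOF OF THEOREM 1

Lemma 7 gives the first assertion. We now work in the limit process.

### Case (A)

Put $\pi_0=\pi(\{0\})$. If $\pi_0=0$, Lemma 8 gives $\bar\mu_t(\{0\})=0$, and the terms for $u=0$ below are absent. Otherwise write $\bar\mu_t(\{0\})=\pi_0p^0$. By Lemma 8 and (14),

$$\mathbb E[kf(p^0)]\le\mathbb E[kf(\vartheta)].\tag{23}$$

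*Step 1: $v_t\le v_0$.* For $u\in(0,2)$, let $\tilde p_t(u)$ be the sum of $\gamma\sigma_i\prod_{i<j<t}A_j$ over those $i<t$ for which $[i,t)$ contains no low time. By (16), $\tilde p_t\pi\le\bar\mu_t$. In particular $\tilde p_t(u)$ is almost surely finite for $\pi$-almost every $u$.

The remainder $\bar\mu_t-\tilde p_t\pi$ has mass at most $2.8$ on $(0,2]$. This holds just after a low time, by (19). At a time that is not low, $A_t<1$ on $(0,2]$, so the mass decreases strictly unless it is zero. If no low time precedes $t$, then almost surely there is no low time at all, and the mass vanishes by Lemma 6.

Let $c=\vartheta(v_0)$. After a low time, $\tilde p_{t+1}=0$. At other times, (20) gives $\tilde p_{t+1}\le(1-\gamma k_t)\tilde p_t+\gamma k_t\vartheta_t$ with $\gamma k_t\le1$. Lemma 6, applied to $(\tilde p_t-c)_+$, yields

$$\mathbb E[k(\tilde p-c)_+;\,h>1.4]\le\mathbb E[k(\vartheta-c)_+].$$

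Integrate against $\pi$, use (23) at $u=0$, and apply Jensen's inequality:

$$\mathbb E[k(h-2.8-c)_+]\le\mathbb E[k(\vartheta-c)_+]<\infty.$$

The right integrand vanishes on $\{v\le v_0\}$. On $\{v>v_0\}$ it is strictly smaller than the left integrand, by (17). Hence $v\le v_0$ almost surely, and $h$, $k$ and $\varphi$ are bounded.

*Step 2: $h_t=1$.* For $u\in(0,2)$ put

$$p_t(u)=\sum_{i<t}\gamma\sigma_i\prod_{i<j<t}A_j.$$

Then $p_t\pi\le\bar\mu_t$ and $p_{t+1}=A_tp_t+\gamma\sigma_t$. Lemmas 9 and 6 give $\mathbb E[\varphi\,p(u)]\le\mathbb E[\varphi v]$ for $\pi$-almost every such $u$.

At $u=0$, take $f$ with $f(1)=0$ and $f'=1-k$ on $[\tau^2/(q_*+\tau^2),v_0]$, extended affinely. Then

$$\varphi\,(p^0-v)\le k\big(f(p^0)-f(v)\big)\le k\big(f(p^0)-f(\vartheta)\big).$$

So $\mathbb E[\varphi p^0]\le\mathbb E[\varphi v]$ by (23).

The remainder $e_t=\bar\mu_t-p_t\pi$ on $(0,2]$ satisfies $e_{t+1}=A_te_t\le(1-u^2\varphi_t)e_t$. Apply Lemma 6 to $\int_{[\epsilon,2]}u^{-2}de_t$ and let $\epsilon\to0$. This gives $\mathbb E[\varphi_t\,e_t((0,2])]\le0$.

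Adding the three contributions,

$$\mathbb E[\varphi h]\le\big(1-\pi(\{2\})\big)\,\mathbb E[\varphi v].$$

By (18),

$$\varphi v\ge\frac{\varphi}{1-4\varphi}\ge-\frac14\log(1-4\varphi)=-\frac12\log(2k-1).$$

If $\pi(\{2\})>0$, then (14) and Lemma 10 give $\mathbb E[\varphi v]\ge0$. In every case, therefore, $\mathbb E[\varphi(h-v)]\le0$. The integrand is positive unless $h=1$, so $q_t=q_*$ almost surely.

### Case (B)

Here $\operatorname{tr}(\Lambda^2)/b\to0$, so $\nu$ is supported on $\{0\}$ and $\pi$ on $\{0,2\}$. The mass $q_f=\mu_t(\{0\})$ is constant in time. The restriction $e_t$ of $\mu_t$ to $(0,\bar\lambda]$ satisfies $e_{t+1}=A_te_t$.

*Step 1: $q_t\le\max\{q_f,q_*\}$.* We may work on one ergodic component and assume $e_t\ne0$. The top $\lambda^\circ$ of the support of $e_t$ is nonincreasing, hence constant.

If $a(q_f)\lambda^\circ\le2$, the mass of $e_t$ would decrease strictly, which is impossible. So there is $q^\circ>q_f$ with $a(q^\circ)\lambda^\circ=2$. Since $a_*\lambda^\circ\le2$, we have $q^\circ\le q_*$. We show that $q_t=q^\circ$.

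In this step only, put

$$u=\frac{2\lambda}{\lambda^\circ},\qquad r^2=\frac{q-q_f}{q^\circ-q_f},\qquad \kappa=1+\delta=\frac{a(q^\circ)}{a(q)},\qquad z=\frac{r^2}{\kappa^2}.$$

By Lemma 5, $a(q)\sqrt{q-q_f}$ increases strictly. Hence $\delta$, $r-1$ and $z-1$ have the same sign, and $\kappa\le\max\{1,r\}$. Let $P$ be $e_t$ normalized to mass one, and let primes denote time $t+1$. Then

$$r'^2=z\int(\kappa-u)^2dP.$$

If $\delta\le0$, then $r'\le1-\delta$. If $\delta>0$, then $r'<r$. In both cases $\delta'\le|\delta|$. With $\kappa_0=a(q^\circ)/a(q_f)\in(0,1)$, stationarity forces $r\le2-\kappa_0$ and $|\delta|\le1-\kappa_0$.

Put $J=\int(2-u)u^{-1}dP$. Apply Lemma 6 to $-\log e_t([2-\epsilon,2])$ and to $\int_{[\epsilon,2]}u^{-2}de_t$, and let $\epsilon\to0$. We obtain

$$\mathbb E\operatorname{artanh}\delta\ge0,\qquad \mathbb E[z\delta+\kappa zJ]\le0.$$

Define $D=\delta(z-1)+\kappa zJ\ge0$ and the odd increasing function $\omega(\delta)=\operatorname{artanh}\delta-\delta$. The two inequalities give

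$$\mathbb ED\le\mathbb E\,\omega(\delta)<\infty.\tag{24}$$

We claim that

$$\omega(\delta')_+\le\omega(\delta)_-+\tfrac56D.\tag{25}$$

Since $\delta'\le|\delta|$, only the case $0<\delta'\le\delta$ needs proof. From $u^2\le2u$ and $\int u\,dP\ge2/(1+J)$,

$$(1+\delta')^2\le r'^2\le r^2-\frac{4\delta z}{1+J}.$$

Using $r<2$ and $z\ge1$, this gives $\delta/(1-\delta')\le1+J\le1+D$.

Using instead $1/(1+J)\ge1-J$, it gives

$$1\le z(1-\delta)^2+4\delta zJ\le z-\delta+4\delta zJ.$$

Hence $\delta^2\le\delta(z-1)+4\delta^2zJ\le2D$. Therefore

$$\omega(\delta')\le\frac{\delta'^3}{3(1-\delta'^2)}\le\frac{\delta'^2(1+D)}{3(1+\delta')}\le\frac{\delta^2}3+\frac D6\le\frac56D,$$

which proves (25).

Taking expectations in (25) gives $\mathbb E\,\omega(\delta)\le\frac56\mathbb ED$. With (24), $D=0$ almost surely. So $\delta=0$ and $q_t=q^\circ$.

*Step 2: $q_t=q_*$.* Return to the whole limit process. Put $\Theta=\nu(\{0\})s/(2a)=\pi(\{0\})\,q_*\vartheta$. By Step 1 and Lemma 8,

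$$\mathbb E[a(q-q_*)_+]\le\mathbb E[a(\Theta-q_*)_+].$$

We have $\Theta<q$ when $q>q_*$, and $\Theta\le q_*$ otherwise. Thus $q\le q_*$ almost surely.

If $\pi(\{2\})>0$, then $k\ge1$ and Lemma 10 force $k=1$. Otherwise $\pi=\delta_0$, and $\Theta>q$ whenever $q<q_*$. Since $q\ge q_f$, Lemma 8 gives

$$\mathbb E[a(q_*-q)_+]\le\mathbb E[a(q_*-\Theta)_+],$$

which again forces $q=q_*$. ∎

## B.7 PROOFS OF THEOREMS 2 AND 3

*Proof of Theorem 2.* Since $k=\sigma=1$, iterating (16) from the distant past shows that $\bar\mu_t=\pi$ on $(0,2)$. Lemma 8 with $f(y)=|y-\pi(\{0\})q_*|$ gives equality at $0$. Both measures have mass one, so $\bar\mu_t=\pi$.

In the finite chain, $\eta S_b=\Lambda^{1/2}(a^2ww^\top+\operatorname{Cov}\Xi)\Lambda^{1/2}$. By (11) and (14),

$$\eta\operatorname{tr}(f(\eta\bar H)S_b)=a^2\!\int\!\lambda f(a\lambda)\,d\mu_t+s\!\int\! f(a\lambda)\,d\nu_\Lambda+o(1)\ \to\ a_*q_*\!\int\!\big(u+(2-u)\big)f\,d\pi.\tag{26}$$

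Dividing by the case $f=1$ proves (3).

Under the additional assumptions, define for $q\ge q_e$

$$\Phi(q)=\frac{s}{aq}\int\frac{d\nu}{2-a\lambda}=\frac{\bar\lambda s}{\beta aq}\int\frac{\chi(dy)}{2-a\bar\lambda y}.$$

This function decreases strictly, and $\Phi(q_e)=\beta_c/\beta$. By (14), every subsequential limit satisfies one of two alternatives:

- $q_*>q_e$ and $\Phi(q_*)=1$, which requires $\beta<\beta_c$;
- $q_*=q_e$ and $\pi([0,2))=\Phi(q_e)$, which requires $\beta\ge\beta_c$.

The limits $q_*$ and $\pi$ are thus unique, and both assertions follow. ∎

*Proof of Theorem 3.* By (26), $\eta\operatorname{tr}S_b\to2a_*q_*$ and $\eta\|\nabla L\|^2\to a_*q_*\int u\,d\pi$. This gives (4). Taking $f(u)=u$ in (3) gives the first identity in (5). The second follows from (1), since

$$\eta^2\operatorname{tr}((H-\bar H)S_b)=2a'a^2(w^\top\Lambda w)^2+o(1)\ \to\ 2a'(q_*)\,q_*^2\Big(\int u\,d\pi\Big)^2.$$

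For (6), put $\tilde g_t=a_tw_t+\Xi_t$ and $U=(I-a_*\Lambda)^{j-1}$. Then $\eta\,g_{t+j}^\top g_t=\tilde g_{t+j}^\top\Lambda\tilde g_t$. Expand $\tilde g_{t+j}$ by (9), replacing each $a_i$ by $a_*$ at a cost of $o(1)$.

Each term containing a later noise $\Xi_i$, $i>t$, is conditionally centered. Its conditional variance is $O(\|\Lambda\tilde g_t\|^2/b)=O(\lambda_1/b)$ in probability, so it vanishes. Since $w_{t+1}=w_t-\Lambda\tilde g_t$,

$$\eta\,g_{t+j}^\top g_t=a_*w_t^\top U\Lambda\tilde g_t-a_*\tilde g_t^\top\Lambda U\Lambda\tilde g_t+o(1).$$

By the estimates in the proof of Lemma 7 and by (14), the first term tends to $a_*q_*\int u(1-u)^{j-1}d\pi$. The subtracted term tends to twice this value. Dividing by $\eta\operatorname{tr}S_b$ proves (6). ∎
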